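# Extrapolation of Measure-Valued Neural Networks: A Sharp Cluster Threshold and the Minimax Number of Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of collective dynamics are fitted on a few kinds of initial distributions and then used on others. We study when this is justified for McKean–Vlasov drifts on the $d$-dimensional torus that depend on the population through $r$ unknown moments and are fitted by a measure-valued neural network with $k$ features. The largest error on mixtures of $m$ point masses bounds the largest error on all probability measures, up to a constant depending only on $r$ and $k$, if and only if
$$m\ge m_*:=\max\{n\in\mathbb N:(n-r)(n-k)\le n\}.$$
For $k=r$ the threshold is $r+\sqrt r+O(1)$. The proof rests on a maximum principle for polytopes with few facets. For Lipschitz drifts and networks, it follows that least squares on random mixtures of $m_*+1$ narrow Gaussians is uniformly accurate with polynomially many data.

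We also determine the minimax number of trajectories for the Lipschitz class, given Euler–Maruyama data with a fixed number of steps, non-adaptively chosen initial configurations, and no limit on the number of particles. Uniform accuracy $\epsilon$ takes $\epsilon^{-((r+1)(d+1)-2)}$ trajectories, up to logarithmic factors. For $d\ge2$, polynomially many particles per trajectory suffice.

## 1 Introduction

Inferring the laws of an interacting population from trajectories is a basic problem in the study of collective behavior. Statistical theory is available for pairwise interactions [2–4], for density-dependent drifts [5], and for the drift along the observed flow of distributions [6]. Forecasting from a new initial distribution requires more. In the McKean–Vlasov equation
$$dX_t=b(X_t,f_t)\,dt+\sigma\,dB_t,\qquad f_t=\operatorname{Law}(X_t),\tag{1}$$
one must know $b(x,\mu)$ at measures $\mu$ that were never observed.

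Lyu, Yu and Schaeffer [1] learn this map with a *measure-valued neural network* (MVNN),
$$b_\theta(x,\mu)=\varphi_{\rm int}\big(x,\langle\varphi_{\rm emb},\mu\rangle\big),\qquad \varphi_{\rm emb}(y)\in\mathbb R^k,\tag{2}$$
an architecture related to Deep Sets [7] and mean-field networks [8]. They prove polynomial approximation rates when the drift depends on $r$ moments of $\mu$, called order parameters. Their networks, trained on mixtures of a few Gaussians or on annuli, predict well from unseen initial distributions. They point out that their theory gives neither minimax recovery guarantees nor guaranteed extrapolation to arbitrary measures. We address both questions.

Extrapolation guarantees are known for structured classes of Deep Sets [9], for transfer between sample sizes [10, 11], and for holomorphic maps [12]. Closest to our first result, Dong and Ma [13] bound the ratio of test error to training error for additive models $f_1(x_1)+f_2(x_2)$, using connectivity of the training support. That mechanism goes back to the approximation of functions by sums [14] and to the Dirichlet problem for the wave equation [15]. In our problem the additive structure depends on two unknown embeddings, and the bound must be uniform over both.

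Our minimax result is related to the recovery of ridge functions from point values [16–19]. From [17, 18] we take the idea of finding hidden directions by sampling gradients, and from [19] the use of profiles that vanish at almost every query. Those works concern cubes and balls in a fixed finite dimension. Here the domain is the space of measures, the outer function is only Lipschitz, and no nondegeneracy is assumed.

Our contributions, all on the torus, are the following.

- We find the exact number of clusters for which the worst error on mixtures linearly controls the worst error on all measures (Theorem 2.1). The number is the same for Gaussian mixtures with a common variance, tested on all mixtures of that variance.
- We show that the threshold also constrains training sets of arbitrary shape. Such control, up to an additive $\epsilon$, requires at least $c\,\epsilon^{-m_*d}$ training measures for Lipschitz models (Corollary 2.3).
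- We prove that every Lipschitz MVNN with small least-squares loss on enough random mixtures of $m_*+1$ narrow Gaussians forecasts accurately from every initial distribution (Theorem 2.4).
- We determine, up to logarithms, the minimax number of non-adaptively initialized trajectories for uniform recovery of a Lipschitz drift, when the number of particles is unrestricted (Theorem 3.1).

## 2 Learning McKean–Vlasov Drifts from Few Clusters

Let $\mathcal P$ be the set of probability measures on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the Wasserstein distance $W_1$. Let $\mathcal P_m$ be the subset of measures with at most $m$ atoms, of arbitrary weights. We write $\gamma_\rho$ for the centered Gaussian with covariance $\rho^2I$ wrapped on the torus, and set $\gamma_0=\delta_0$.

### 2.1 Measure-Valued Drifts of Finite Rank

For $r\ge1$, let $\mathcal F_r$ be the class of functionals
$$F(\mu)=G(\langle g,\mu\rangle),\qquad g:\mathbb T^d\to\mathbb R^r,\quad G:\mathbb R^r\to\mathbb R,$$
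with $g$ and $G$ continuous. Let $\mathcal F_r^{\rm Lip}$ be the subclass in which $g$ and $G$ are $1$-Lipschitz. Its members are $1$-Lipschitz for $W_1$.

Let $\mathcal B_r$ be the class of drifts $b:\mathbb T^d\times\mathcal P\to\mathbb R^d$ whose coordinates are bounded by $1$, are $1$-Lipschitz in $x$, and belong to $\mathcal F_r^{\rm Lip}$ for each fixed $x$. We write $\|b\|_\infty$ for the supremum over all $x$ and all $\mu$.

After multiplication by a constant, every Lipschitz MVNN (2) lies in $\mathcal B_k$, and the drifts of [1, Theorem 2.7], posed on the torus, lie in $\mathcal B_r$. The class is larger than this, because the features may depend on $x$. With the same normalization, it contains every Lipschitz pairwise interaction, with $r=1$. It also contains the Motsch–Tadmor ratios $\int K(x,y)\mu(dy)\big/\int\phi(x,y)\mu(dy)$ with Lipschitz kernels and $\phi>0$, with $r=2$.

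### 2.2 The Cluster Threshold

For a true functional $F$ and a fitted functional $\tilde F$, define
$$e_m^\rho=\sup_{\nu\in\mathcal P_m}|F-\tilde F|(\nu*\gamma_\rho),\qquad e_\infty^\rho=\sup_{\nu\in\mathcal P}|F-\tilde F|(\nu*\gamma_\rho).$$
Thus $e_m^0$ is the worst error on $m$ point clusters, and $e_\infty^0$ is the worst error on all measures. Set
$$m_*=m_*(r,k)=\max\{n\in\mathbb N:(n-r)(n-k)\le n\}.$$
Substitution shows that $\max(r,k)+1\le m_*\le r+k$.

**Theorem 2.1 (Sharp Cluster Threshold).** *Let $d,r,k,m\ge1$ and $\rho\ge0$.*

1. *If $m\ge m_*$, there is a constant $C(r,k)$ such that*
$$e_\infty^\rho\le C(r,k)\,e_m^\rho\qquad\text{for all }F\in\mathcal F_r,\ \tilde F\in\mathcal F_k.$$
2. *If $m<m_*$, no finite constant has this property. Moreover, for every small $\delta>0$ there are $F\in\mathcal F_r^{\rm Lip}$ and $\tilde F\in\mathcal F_k^{\rm Lip}$ with $e_m^0\le\delta$ and $e_\infty^0\ge c(r,k)\sqrt\delta$.*

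The proof is given in Appendix B.

The constant does not depend on the dimension, on Lipschitz constants, or on the size of the two networks in (2). For drifts, the theorem is applied to each coordinate at each $x$. In two natural regimes,
$$m_*(r,r)=r+\Big\lfloor\frac{1+\sqrt{1+4r}}2\Big\rfloor,\qquad m_*(r,k)=k+1\quad\text{if }k\ge2r-1.$$
For example, $m_*(r,r)=2,4,5,6,7,9$ for $r=1,\dots,6$.

The Fenchel–Bunt form of Carathéodory's theorem gives $e_\infty^\rho=e_{r+k}^\rho$, since $r+k$ atoms can match all the moments used by both models. With fewer atoms, the moments cannot in general be matched. The following result takes the place of moment matching.

**Proposition 2.2 (Maximum Principle on Polytopes with Few Facets).** *Let $p,q\ge1$ with $(p,q)\ne(1,1)$. Let $K\subset\mathbb R^p\times\mathbb R^q$ be a compact convex polytope with nonempty interior and fewer than $(p+1)(q+1)$ facets. Then, for all continuous $f$ and $\tilde f$,*
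$$\max_{(u,v)\in K}|f(u)-\tilde f(v)|\le C(p,q)\max_{(u,v)\in\partial K}|f(u)-\tilde f(v)|.$$

The proof is given in Appendix A.

The facet count is optimal. If $f$ and $1-\tilde f$ are the gauges of simplices around the origin, then $\{f(u)\le\tilde f(v)\}$ has $(p+1)(q+1)$ facets, and $f-\tilde f$ vanishes on its boundary but not at the origin.

The threshold also matters for training distributions that are not mixtures. Call a finite set $\mathcal T\subset\mathcal P$ *$(A,\epsilon)$-certifying* if
$$\sup_{\mathcal P}|F-\tilde F|\le A\max_{\mathcal T}|F-\tilde F|+\epsilon\qquad\text{for all }F\in\mathcal F_r^{\rm Lip},\ \tilde F\in\mathcal F_k^{\rm Lip}.$$

**Corollary 2.3 (Training Sets of Arbitrary Shape).** *Fix $A\ge C(r,k)$. For small $\epsilon$, the least size of an $(A,\epsilon)$-certifying set lies between $c\,\epsilon^{-m_*d}$ and $C\epsilon^{-(m_*(d+1)-1)}$, where $c$ and $C$ depend on $A,d,r,k$.*

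The proof is given in Appendix B.

### 2.3 Learning Objective and Uniform Error Bound

As in the experiments of [1], the data are $M$ trajectories of $N$ particles, generated by the Euler–Maruyama scheme with independent noises. Within one trajectory, for $l=0,\dots,L-1$,
$$V_l^i=b^\star(X_l^i,\hat\mu_l)+\frac{\sigma}{\sqrt{\Delta t}}Z_l^i,\qquad X_{l+1}^i=X_l^i+\Delta t\,V_l^i,\qquad \hat\mu_l=\frac1N\sum_{i=1}^N\delta_{X_l^i}.\tag{3}$$
Here the $Z_l^i$ are independent standard Gaussian vectors. Positions and velocities are observed, and $L\ge1$, $\Delta t>0$ and $\sigma\ge0$ are fixed. From now on, constants may depend on $d,r,k,m,L,\Delta t,\sigma$.

The training loss $\mathcal J(b)$ is the mean of $|V_l^i-b(X_l^i,\hat\mu_l)|^2$ over all $MLN$ observations.

Independently for each trajectory, draw centers $y_1,\dots,y_m$ uniformly from $\mathbb T^d$ and weights $w$ uniformly from the simplex. Then draw the initial positions independently from $\big(\sum_jw_j\delta_{y_j}\big)*\gamma_\rho$.

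**Theorem 2.4 (Uniform Accuracy of Least Squares).** *Let $b^\star\in\mathcal B_r$, $m\ge m_*(r,k)+1$ and $\beta=m(d+1)+2$. Suppose that $\epsilon$ is small and*
$$\rho\le\epsilon,\qquad M\ge C\epsilon^{-(\beta-3)}\log(1/\epsilon),\qquad N\ge\epsilon^{-2},\qquad \sigma N^{-1/(d+2)}\le\epsilon^\beta.$$
*With probability at least $0.9$, every $b\in\mathcal B_k$ with $\mathcal J(b)\le\mathcal J(b^\star)+\epsilon^\beta$ satisfies*
$$\|b-b^\star\|_\infty\le C\epsilon,\qquad \sup_{f_0\in\mathcal P}\ \sup_{t\le T}W_1(f_t^b,f_t^{b^\star})\le C_T\,\epsilon.$$
*Here $f_t^b$ is the law of the solution of (1) with drift $b$ and initial law $f_0$.*

The proof is given in Appendix C.

The extra component supplies particles at which the drift generated by the other components can be observed. If $k\ge r$, every approximate minimizer of $\mathcal J$ over $\mathcal B_k$ satisfies the loss condition.

## 3 Minimax Number of Trajectories

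We now allow any estimator and any *non-adaptive design*. Such a design is a joint law for the $M$ initial configurations, chosen before any trajectory is observed. Let $M_*(\epsilon)$ be the least $M$ for which some $N$, some non-adaptive design and some estimator $\hat b$ based on the data (3) achieve
$$\inf_{b^\star\in\mathcal B_r}\mathbb P\big(\|\hat b-b^\star\|_\infty\le\epsilon\big)\ge\tfrac34.$$

**Theorem 3.1 (Minimax Trajectory Complexity).** *Let $d,r\ge1$ and $E=(r+1)(d+1)-2$. For small $\epsilon$,*
$$c\,\epsilon^{-E}\big(\log\tfrac1\epsilon\big)^{-E/2}\le M_*(\epsilon)\le C\epsilon^{-E}\big(\log\tfrac1\epsilon\big)^{E+5}.$$
*The lower bound already holds for drifts of the form (2) with $r$ features. For $d\ge2$, the upper bound is attained with $N\le\epsilon^{-4d-7}$. For $d=1$, our design uses $N\le\exp(\epsilon^{-C})$.*

The two bounds are proved in Appendices D and E.

The exponent splits as $E=D+d$, where $D=r(d+1)-1$ is the dimension of $\mathcal P_r$. An interaction may switch on only near one of about $\epsilon^{-D}$ arrangements of $r$ clusters. Near each arrangement, about $\epsilon^{-d}$ trajectories are needed to determine the features that it involves.

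The approximation exponent in [1, Theorem 2.7] is $d+r$, whereas $E=rd+r+d-1$. Uniform learning thus has a multiplicative cost in $r$ and $d$ that is invisible in approximation rates. No increase in the number of particles removes it.

**Remark 3.2.** The optimal design uses $r$ clusters and a thin random background. Its estimator relies on very accurate differences between nearby experiments. Corollary 2.3 concerns a different task, namely certifying an arbitrary model from its training error.

## 4 Discussion

Under the order-parameter assumption, extrapolation across initial distributions can be guaranteed without knowing the order parameters. The number of clusters needed for linear control of the error depends only on the ranks of the true and fitted models. For a wide embedding it is $k+1$, so a wider network needs richer training distributions to carry the same guarantee.

The results have several limits. The constant $C(r,k)$ from our proof grows rapidly with $r$ and $k$. Below the threshold we prove that linear control fails, which does not exclude slower rates. Theorem 2.4 requires narrow components, and it does not assert that gradient descent reaches a small loss or that least squares attains the exponent $E$. We do not know whether polynomially many particles suffice for the optimal exponent when $d=1$.

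## Appendix A. Proof of Proposition 2.2

**Lemma A.1.** *Let $\eta_p=\frac12(8p^2)^{-p}$. Every convex body $P\subset\mathbb R^p$ has $p+1$ boundary points whose pairwise midpoints lie in every convex body $P'\subset P$ with $\operatorname{vol}P'>(1-\eta_p)\operatorname{vol}P$.*

*Proof.* By John's theorem [20], after an affine map we have $B\subset P\subset pB$, where $B$ is the unit ball. Moreover, there are points $z_l\in\partial P\cap\partial B$ and weights $c_l>0$ with $\sum c_lz_l=0$ and $\sum c_lz_lz_l^\top=I$. In particular $\sum c_l=p$.

For a unit vector $\theta$ and $t\in\mathbb R$, we get $\sum c_l(\theta\cdot z_l-t)^2=1+pt^2\ge1$. Hence every hyperplane is at distance at least $p^{-1/2}$ from some $z_l$. Any $p$ points lie on a hyperplane, so we can successively choose $p+1$ of the $z_l$ at mutual distances at least $p^{-1/2}$.

Each of their midpoints has norm at most $1-1/(8p)$. If $P'$ omits such a midpoint, it omits half of the ball of radius $1/(8p)$ around it. That half-ball lies in $P$ and has volume at least $\eta_p\operatorname{vol}P$. ∎

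*Proof of Proposition 2.2.* Suppose that $|f-\tilde f|\le1$ on $\partial K$ and that $|f-\tilde f|=H$ at an interior point. We show that $K$ has at least $(p+1)(q+1)$ facets if $H$ exceeds a constant depending on $p$ and $q$. The proposition then follows by scaling.

By symmetry, assume $p\ge2$. After a translation, a change of sign and the subtraction of a common constant, the interior point is $(0,0)$, with $f(0)=H$ and $\tilde f(0)=0$. Define the slices
$$P(v)=\{u:(u,v)\in K\},\qquad Q(u)=\{v:(u,v)\in K\}.$$
If a slice meets $\operatorname{int}K$, it is a full-dimensional polytope, and its boundary consists exactly of its points on $\partial K$. Such a slice meets at least $p+1$, respectively $q+1$, facets of $K$.

**Step 1: a first inclusion.** We claim that, if $H>3$,
$$P(v^*)\subset\operatorname{int}P(0)\qquad\text{for every }v^*\in\partial Q(0).\tag{4}$$
The set $Z=\{u:(u,v^*)\in\partial K\}$ is either $P(v^*)$ or the boundary of a $p$-dimensional convex body. It is therefore connected, and it contains $0$. On $Z$ we have $f\ge\tilde f(v^*)-1\ge H-2$, whereas $f\le1$ on $\partial P(0)$. So $Z\subset\operatorname{int}P(0)$, and taking convex hulls gives (4).

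Suppose that $q=1$. By compactness, the inclusion (4) also holds at some $v_-<0<v_+$ in the interior of $Q(0)$. A facet meeting the slices at both $v_-$ and $v_+$ would contain a point $(u,0)$ with $u\in\operatorname{int}P(0)$. This is impossible, so $K$ has at least $2(p+1)$ facets. From now on, $q\ge2$.

**Step 2: two nested families.** Let $I$ be a large integer, and assume $H>10I+12$. Fix $u^*\in\partial P(0)$ and $v^*\in\partial Q(0)$. Let $s_*$ be the largest $s$ with $su^*\in P(v^*)$. By (4), $s_*<1$.

We have $f(u^*)\le1$ and $f(s_*u^*)\ge H-2$. By continuity, there are $1>s_0>\dots>s_{2I+1}>s_*$ such that the points $u_i=s_iu^*$ satisfy $f(u_i)=5(i+1)$.

Since $0\in\operatorname{int}Q(u_i)$ and $v^*\notin Q(u_i)$, there is a unique $t_i\in(0,1)$ with $v_i=t_iv^*\in\partial Q(u_i)$. For $j<i$, the point $(u_i,v_j)$ lies strictly between $(0,v_j)\in\operatorname{int}K$ and $(u_j,v_j)\in K$. It is therefore interior, and $t_j<t_i$. Consequently $(u_i,v_j)\notin K$ for $j>i$.

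Put $P_i=P(v_i)$ and $Q_i=Q(u_i)$. These bodies contain the origin in their interiors, and
$$|f-5(i+1)|\le2\ \text{ on }\partial P_i,\qquad|\tilde f-5(j+1)|\le1\ \text{ on }\partial Q_j.$$
For $i\ne j$, the connected set $\partial P_i\times\partial Q_j$ therefore misses $\partial K$. It contains $(u_i,v_j)$, which decides on which side of $\partial K$ it lies. Using convexity of $K$, we obtain
$$P_i\times Q_j\subset\operatorname{int}K\quad(j<i),\qquad(\partial P_i\times\partial Q_j)\cap K=\emptyset\quad(j>i).\tag{5}$$
In particular, the $P_i$ decrease and the $Q_i$ increase. The rest of the proof uses only these properties. They are unchanged if we exchange the two factors and replace $i$ by $2I+1-i$.

**Step 3: one family changes slowly.** By (5), $K$ contains $P_1\times\{0\}$ and $\{0\}\times Q_{2I}$. Hence it contains $\frac12P_1\times\frac12Q_{2I}$. If $\frac12P_1\not\subset P_I$ and $\frac12Q_{2I}\not\subset Q_{I+1}$, this product meets $\partial P_I\times\partial Q_{I+1}$, contrary to (5). By symmetry, we may assume $\frac12P_1\subset P_I$.

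Then $\operatorname{vol}P_I\ge2^{-p}\operatorname{vol}P_1$. If $I$ is large in terms of $p$ and $q$, some $1\le i\le I-2$ therefore satisfies
$$\operatorname{vol}P_{i+2}>(1-\eta_p)\operatorname{vol}P_i.$$
Lemma A.1 gives points $z_0,\dots,z_p\in\partial P_i$ whose pairwise midpoints lie in $P_{i+2}$.

**Step 4: counting facets.** By (5), $(z_l,0)$ is interior, so the slice at $z_l$ meets at least $q+1$ facets. Also by (5), $Q(z_l)$ misses $\partial Q_{i+1}$, and hence lies in $Q_{i+1}$.

A facet meeting the slices at two different points $z_l$ would thus contain a point of $P_{i+2}\times Q_{i+1}\subset\operatorname{int}K$. This is impossible. The $p+1$ families of facets are disjoint, and $K$ has at least $(p+1)(q+1)$ facets. ∎

## Appendix B. Proofs of Theorem 2.1 and Corollary 2.3

*Proof of Theorem 2.1(1).* Write $F=G(\langle g,\cdot\rangle)$ and $\tilde F=\tilde G(\langle\tilde g,\cdot\rangle)$. Replacing $g$ and $\tilde g$ by their convolutions with $\gamma_\rho$, we may take $\rho=0$ and omit the superscript.

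The Fenchel–Bunt theorem [21] states that every point in the convex hull of a connected subset of $\mathbb R^s$ is a convex combination of at most $s$ of its points. Applied to $(g,\tilde g)(\mathbb T^d)$, it gives $e_\infty=e_{r+k}$. It remains to prove $e_n\le Ce_{n-1}$ for $m_*<n\le r+k$.

Fix a measure with $n$ atoms and positive weights $\lambda\in\mathbb R^n$. Put $p=n-1-k$ and $q=n-1-r$. Then $p,q\ge1$ and
$$(p+1)(q+1)=(n-k)(n-r)>n.$$
The case $p=q=1$ would force $n=3$ and $r=k=1$, which is excluded by $n\le r+k$.

Among the perturbations of $\lambda$ with total mass zero, choose a $p$-dimensional space $U$ that preserves the moments of $\tilde g$, and a $q$-dimensional space $V$ that preserves those of $g$. If $U\cap V\ne\{0\}$, move along the intersection until a weight vanishes. Neither functional changes, so the error at $\lambda$ is at most $e_{n-1}$.

Otherwise,
$$K=\{(u,v)\in U\times V:\lambda+u+v\ge0\}$$
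is a compact polytope with at most $n$ facets and with the origin in its interior. Its boundary points are measures in $\mathcal P_{n-1}$. On $K$, the functional $F$ depends only on $u$, and $\tilde F$ depends only on $v$. Proposition 2.2 bounds the error at $\lambda$ by $C(p,q)e_{n-1}$. ∎

*Proof of Theorem 2.1(2).* Now put $n=m_*$, $p=n-k$ and $q=n-r$. Then $p,q\ge1$, $pq\le n$ and $p+q\le n$. Choose a surjection $l\mapsto(i(l),j(l))$ from $\{1,\dots,n\}$ onto $\{1,\dots,p\}\times\{1,\dots,q\}$. Define a linear map $S$ on $\mathbb R^n=\mathbb R^p\times\mathbb R^q\times\mathbb R^{n-p-q}$ by
$$S(u,v,w)_l=u_{i(l)}+v_{j(l)}.$$
Its smallest output coordinate is $\min u+\min v$.

Write the polar decomposition $S=O|S|$, with $O$ orthogonal. For $0<\kappa\le1/8$, let $S_\kappa=S+\kappa n^{-1/2}O$. Then
$$\|S_\kappa^{-1}\|\le\sqrt n/\kappa,\qquad|(S_\kappa-S)\zeta|_\infty\le\kappa|\zeta|_\infty.$$

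Take disjoint open balls $B(y_l,h)$, $1\le l\le n$, and set
$$\lambda_l(\mu)=\big\langle(1-\operatorname{dist}(\cdot,y_l)/h)_+,\mu\big\rangle,\qquad(u,v,w)=S_\kappa^{-1}\lambda(\mu).$$
The coordinates of $(u,v,w)$ are moments of $\mu$. Define
$$F=\big(1-\max\{|\min u|,|w|_\infty\}\big)_+,\qquad\tilde F=\big(1-\max\{|\min v|,|w|_\infty\}\big)_+,$$
with $|w|_\infty=0$ if $w$ is absent. These functionals use $n-q=r$ and $n-p=k$ moments, respectively.

Suppose that $F(\mu)\neq0$, and let $R=|(u,v,w)|_\infty$. We have $|\min u|\le1$, $|w|_\infty\le1$, and $|u_i+v_j|\le1+\kappa R$ for all $i,j$. It follows that $|v|_\infty\le2+\kappa R$ and $|u|_\infty\le3+2\kappa R$, so $R\le4$. The same bound holds if $\tilde F(\mu)\ne0$. In either case,
$$|F-\tilde F|(\mu)\le|\min u+\min v|\le\min_l\lambda_l(\mu)+4\kappa.\tag{6}$$
The outer inequality is trivial when both functionals vanish. A measure with fewer than $n$ atoms misses a ball, so $e_{n-1}^0\le4\kappa$.

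Next take $u=\frac1{2n}(1,\dots,1)$, $v=0$ and $w=0$. The vector $S_\kappa(u,v,w)$ is positive and has sum less than one, so it equals $\lambda(\mu)$ for some $\mu$. At this measure, $|F-\tilde F|=1/(2n)$. Letting $\kappa\to0$ proves the first assertion for $\rho=0$.

The features are $C/(\kappa h)$-Lipschitz. Rescaling them shows that
$$c_0\kappa h\,F\in\mathcal F_r^{\rm Lip},\qquad c_0\kappa h\,\tilde F\in\mathcal F_k^{\rm Lip}\tag{7}$$
for some $c_0=c_0(n)>0$. With $h=1/(4n)$ and $\kappa$ of order $\sqrt\delta$, this gives the second assertion.

For $\rho>0$, approximate the features uniformly by trigonometric polynomials. Every trigonometric polynomial has the form $g*\gamma_\rho$. With these $g$ as new features, $e_{n-1}^\rho\le5\kappa$ and $e_\infty^\rho\ge1/(4n)$. ∎

*Proof of Corollary 2.3.* For the upper bound, take a $c\epsilon$-net of $\mathcal P_{m_*}$ in $W_1$ and apply Theorem 2.1(1).

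For the lower bound, let $n=m_*$ and $\kappa=1/(20nA)$. Fix at least $ch^{-d}$ disjoint balls of radius $h$. A probability measure gives mass greater than $\kappa$ to at most $1/\kappa$ of them. If $|\mathcal T|<c\kappa^nh^{-nd}$, we can therefore choose $n$ balls such that $\min_l\lambda_l(\mu)\le\kappa$ for every $\mu\in\mathcal T$.

By (6) and (7), certification then forces
$$\epsilon\ge c_0\kappa h\Big(\frac1{2n}-5\kappa A\Big)=\frac{c_0\kappa h}{4n}.$$
This is false when $h$ is a sufficiently large multiple of $\epsilon$. ∎

## Appendix C. Proof of Theorem 2.4

*Proof.* Let $\|\cdot\|_{\rm emp}^2$ denote the mean square over the observed pairs $(X_l^i,\hat\mu_l)$. Expanding the loss gives
$$\|b-b^\star\|_{\rm emp}^2=\mathcal J(b)-\mathcal J(b^\star)+\frac{2\sigma}{\sqrt{\Delta t}\,MLN}\sum Z_l^i\cdot(b-b^\star)(X_l^i,\hat\mu_l).$$

In each snapshot, the noises are independent of the positions, and $(b-b^\star)(\cdot,\hat\mu_l)$ is bounded and Lipschitz. Partition the torus into cubes of side $\eta$ and replace this function by a constant on each cube. By Cauchy–Schwarz, the expected supremum over $b$ of the last term is at most $C\sigma\big(\eta+(\eta^dN)^{-1/2}\big)$.

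Choose $\eta\asymp N^{-1/(d+2)}$. By Markov's inequality, with probability at least $0.95$, every $b$ satisfying the loss condition obeys
$$\|b-b^\star\|_{\rm emp}^2\le C\epsilon^\beta.\tag{8}$$

The mixture parameters $(y,w)$ form a set of dimension $\beta-3$. In the maximum metric, cover it by $O(\epsilon^{-(\beta-3)})$ balls of radius $\epsilon$, each of probability at least $c\epsilon^{\beta-3}$. Call a trajectory *good* if

- $W_1\big(\hat\mu_0,\sum_jw_j\delta_{y_j}\big)\le C\epsilon$, and
- at least $\epsilon N/2$ particles start within $C\epsilon$ of $y_m$.

Given parameters with $w_m\ge\epsilon$, a trajectory is good with probability at least $1/2$. Indeed, the expectation of the Wasserstein distance is at most $C(\rho+N^{-1/2})$, and the second condition is a binomial estimate with $\epsilon N\ge1/\epsilon$.

By Chernoff's inequality and a union bound, the following holds with probability at least $0.95$. Every covering ball on which $w_m\ge\epsilon$ contains the parameters of at least $cM\epsilon^{\beta-3}$ good trajectories.

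Fix $x\in\mathbb T^d$ and $\nu\in\mathcal P_{m-1}$. Apply this to a ball containing the parameters of $(1-3\epsilon)\nu+3\epsilon\delta_x$, with $y_m=x$ and $w_m=3\epsilon$. At least $cMN\epsilon^{\beta-2}$ observed pairs are then within $C\epsilon$ of $(x,\nu)$. Therefore
$$\|b-b^\star\|_{\rm emp}^2\ge c\,\epsilon^{\beta-2}\big(|b-b^\star|(x,\nu)-C\epsilon\big)_+^2.$$
By (8), $|b-b^\star|\le C\epsilon$ on $\mathbb T^d\times\mathcal P_{m-1}$. Since $m-1\ge m_*$, Theorem 2.1 extends the bound to $\mathbb T^d\times\mathcal P$.

Finally, drive the two equations (1) with the same initial value and Brownian motion. The expected distance $\Delta_t$ between the lifted solutions satisfies $\Delta_t\le\int_0^t(C\Delta_s+\|b-b^\star\|_\infty)\,ds$. Gronwall's inequality gives the forecast bound. ∎

## Appendix D. Proof of the Upper Bound in Theorem 3.1

Let $h=2^{-J}$, let $\mathcal Y\subset\mathbb T^d$ be the grid of mesh $h$, and put $n=h^{-d}$ and $D=r(d+1)-1$. We use at most $CJ^5h^{-D-d}$ trajectories and obtain error at most $CJh$. Taking $h\asymp\epsilon/\log(1/\epsilon)$ then proves the claim.

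Fix $x\in\mathcal Y$ and one coordinate $F$ of $b^\star(x,\cdot)$. Write $F=G\circ\Lambda$, where $\Lambda\mu=\langle g,\mu\rangle$, and let $\mathcal K=\operatorname{conv}g(\mathcal Y)$. The design will not depend on $F$. All failure probabilities below tend to zero even after a union bound over the $dn$ choices of $F$.

**Step 1: measuring the drift.** Let $\mu$ be supported on $\mathcal Y$, and let $0<\tau\le h$. Set $N_0=\lceil J^2\tau^{-2}\rceil$ and $N=\lceil nN_0/\tau\rceil$. Place $N_0$ particles at each grid point, and distribute the others in proportion to $\mu$, with rounding.

The empirical measure is within $C\tau$ of $\mu$. Averaging the initial velocities of the particles at $x$ gives $F(\mu)$ within $C\tau$, except with probability $Ce^{-cJ^2}$. One trajectory does this for all $x\in\mathcal Y$.

Since errors of order $\tau$ are tolerated, we may assume in the analysis that $G$ is $C^1$ and that $\mathcal K$ has nonempty interior. For the first property, mollify $G$. For the second, replace $g$ by $(1-t)g+tg^0$, where $g^0$ is $1$-Lipschitz with affinely independent values at $r+1$ grid points. The corresponding determinant is a nonzero polynomial in $t$, so arbitrarily small $t$ will do.

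**Step 2: base measures.** We use a discrete version of the Fenchel–Bunt argument.

**Lemma D.1.** *Every $z\in\mathcal K$ lies in $\operatorname{conv}g(S)$ for a set $S$ of $r+1$ grid points, two of which are neighbors.*

*Proof.* By Carathéodory's theorem, some set $S$ of $r+1$ grid points has $z\in\operatorname{conv}g(S)$. Choose one that minimizes the least graph distance between two of its points. Suppose that this distance is at least two and is attained by $y_0,y_1$. Let $y'\notin S$ be a neighbor of $y_0$ that is closer to $y_1$.

The $r+2$ values of $g$ on $S\cup\{y'\}$ are affinely dependent. Choose a dependence whose coefficient at $y'$ is nonnegative. Move the weights along it until the weight of some point of $S$ vanishes, and replace that point by $y'$. The new set still contains $y_0$ or $y_1$, so its least distance is smaller. This is a contradiction. ∎

There are $O(h^{-rd})$ such sets $S$. Cut the simplex of measures on each one along the grid of mesh $h$ in the weights of the $r-1$ points outside the neighboring pair. This produces $O(h^{-D})$ convex *cells*, each of dimension $r$ and of $W_1$-diameter at most $C_1h$. Their images under $\Lambda$ cover $\mathcal K$.

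From each cell, draw $J^2$ independent uniform measures. Call these *base measures* $\nu_s$, and measure $F$ at each of them.

Let $\omega$ be the sum, over all cells, of the images under $\Lambda$ of their uniform distributions. Almost every $\zeta\in\mathcal K$ lies in the image of a cell on which $\Lambda$ is injective. That image is contained in $\mathcal K\cap B(\zeta,C_1h)$. Hence
$$\omega(d\zeta)\ge\frac{d\zeta}{\operatorname{vol}\big(\mathcal K\cap B(\zeta,C_1h)\big)}\qquad\text{on }\mathcal K.\tag{9}$$

**Step 3: sampling gradients.** Arrange $\mathcal Y$ in a dyadic tree rooted at $0$. A point $y$ that first appears in the grid of mesh $2^{-j}$ has *level* $j$. It has a parent $y^-$ of lower level within distance $\sqrt d\,2^{-j}$. Put $v_y=g(y)-g(y^-)$.

For $\xi\in[0,1]^{\mathcal Y\setminus\{0\}}$, define
$$\pi_\xi=\frac1{n-1}\sum_{y\ne0}\big(\xi_y\delta_y+(1-\xi_y)\delta_{y^-}\big),\qquad\mu_{\nu,\xi}=(1-h)\nu+h\pi_\xi,$$
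and
$$\bar G(z)=\int G\big((1-h)z+h\Lambda\pi_\xi\big)\,d\xi,\qquad A_\nu(\xi)=(1-h)\nabla G(\Lambda\mu_{\nu,\xi}).$$
The function $\bar G$ is $1$-Lipschitz, $|\bar G-G|\le Ch$ on $\mathcal K$, and $\nabla\bar G(\Lambda\nu)=\int A_\nu(\xi)\,d\xi$.

Consider a segment $[\xi',\xi'']$ of length $\ell$ in the positive direction of coordinate $y$. The mean of $A_\nu\cdot v_y$ on this segment equals
$$\frac{(1-h)(n-1)}{h\ell}\big(F(\mu_{\nu,\xi''})-F(\mu_{\nu,\xi'})\big).\tag{10}$$
Two trajectories measure this quantity within $C\tau n/(h\ell)$.

For each base measure we now define a vector $a_s$, possibly random, such that
$$|a_s|\le1,\qquad\mathbb E[a_s\mid\nu_s]=\nabla\bar G(\Lambda\nu_s).\tag{11}$$
Its conditional law will depend only on $\Lambda\nu_s$, and the pairs $(\nu_s,a_s)$ will be independent. We estimate every $a_s\cdot v_y$ within $Ch$, using at most $2J^3h^{-d}$ trajectories for each $s$.

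*The case $d\ge2$.* Take $a_s=\nabla\bar G(\Lambda\nu_s)$ and $\tau=h^{d+2}$. We use multilevel Monte Carlo sampling [22]. For $y$ of level $j$, average (10) over $J^24^{J-j}$ segments of length one, whose other coordinates are independent and uniform.

The exact quotients have mean $a_s\cdot v_y$ and are bounded by $\sqrt d\,2^{-j}$. By Hoeffding's inequality, the sampling error exceeds $h$ with probability at most $2e^{-J^2/(2d)}$. The number of trajectories is at most
$$2J^2\sum_{j=1}^J2^{jd}4^{J-j}\le2J^3h^{-d}.$$
Step 1 uses $N\le CJ^2h^{-4d-6}$ particles, which is at most $\epsilon^{-4d-7}$ for small $\epsilon$.

*The case $d=1$.* We choose a random scale at which $F$ is nearly affine, in the spirit of quantitative differentiation [23]. Let $A^{(i)}$ be the average of $A_{\nu_s}$ on dyadic cubes of side $2^{-i}$. Draw $\xi$ uniformly, draw $i$ uniformly from $\{1,\dots,i_*\}$, and take $a_s=A^{(i)}(\xi)$. Since $(A^{(i)})$ is a martingale bounded by $1$, orthogonality of its increments gives, for each integer $i_0\ge1$,
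$$\mathbb E\big|A^{(i+i_0)}(\xi)-A^{(i)}(\xi)\big|^2\le i_0/i_*.$$

For each $y$, use the single segment through $\xi$ that crosses its dyadic cube of side $2^{-i}$ in direction $y$. The map $\xi\mapsto F(\mu_{\nu_s,\xi})$ is $Ch$-Lipschitz in the maximum norm. Hence (10) is within $Cn2^{-i_0}$ of the mean of $A_{\nu_s}\cdot v_y$ over the tube formed by the dyadic cubes of side $2^{-i-i_0}$ along the segment.

This is also the mean of $A^{(i+i_0)}\cdot v_y$ over the tube, and $A^{(i)}$ is constant there. By Jensen's inequality, (10) differs from $a_s\cdot v_y$ in expectation by at most $Cn2^{-i_0}+C\sqrt{i_0/i_*}$.

Take $i_0$ to be a large multiple of $J$ and $i_*$ a large power of $1/h$. By Markov's inequality and a union bound, all these differences are at most $h$ with probability tending to one. Finally, take $\tau=h^22^{-i_*}/n$. This uses fewer than $2n$ trajectories for each $s$, with $N\le\exp(h^{-C})$.

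In both cases, sum the estimates along the path from $y$ to the root. We obtain known functions $\hat g_s:\mathcal Y\to\mathbb R$ such that
$$\big|\langle\hat g_s,\mu-\nu\rangle-a_s\cdot\Lambda(\mu-\nu)\big|\le CJh\tag{12}$$
for all probability measures $\mu,\nu$ on $\mathcal Y$.

**Step 4: a mean value inequality for the sampled gradients.**

**Lemma D.2.** *With probability at least $1-Ch^{-2r}e^{-J^2}$,*
$$|\bar G(z')-\bar G(z)|\le\max_s|a_s\cdot(z'-z)|+CJh\qquad\text{for all }z,z'\in\mathcal K.$$

*Proof.* Fix $z,z'\in\mathcal K$ and $\theta\ge0$. Put $u=z'-z$ and $z_t=z+tu$. Let $\Phi(\zeta)$ be the probability that $|a\cdot u|>\theta$, where $a$ is the vector associated with a base measure whose image is $\zeta$. By (11),
$$|\nabla\bar G(\zeta)\cdot u|\le\theta+|u|\Phi(\zeta).$$

Split $[h,1-h]$ into $2(J-1)$ intervals of the form $[\alpha,2\alpha]$ or $[1-2\alpha,1-\alpha]$, with $\alpha\le1/4$. For one such interval $I$, let
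$$U=\{\eta:|\eta|\le C_1h,\ z_t+\eta\in\mathcal K\text{ for all }t\in I\}.$$
For $t,t'\in I$ we have $2t'-t\in[0,1]$ and
$$z_{t'}+\eta/2=\tfrac12(z_t+\eta)+\tfrac12z_{2t'-t}.$$
Convexity therefore gives $\mathcal K\cap B(z_t,2C_1h)\subset z_t+2U$ for $t\in I$. In particular, $U$ has positive volume. By (9), $\omega(d\zeta)\ge d\zeta/(2^r\operatorname{vol}U)$ on the tube $\{z_t+\eta:t\in I,\ \eta\in U\}$.

For each $\zeta$, the set of $t$ with $\zeta-z_t\in U$ has length at most $2C_1h/|u|$. Fubini's theorem yields
$$\frac1{\operatorname{vol}U}\int_U\int_I|u|\,\Phi(z_t+\eta)\,dt\,d\eta\le2^{r+1}C_1h\int\Phi\,d\omega.$$
Choose $\eta\in U$ for which the inner integral is at most its average, and integrate $\nabla\bar G\cdot u$ along $z_t+\eta$. Translating the two endpoints back changes the increment by at most $2C_1h$. Summing over the intervals, and using the Lipschitz bound on $[0,h]$ and $[1-h,1]$, gives
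$$|\bar G(z')-\bar G(z)|\le\theta+C_2Jh\Big(1+\int\Phi\,d\omega\Big).$$

If $|\bar G(z')-\bar G(z)|\le2C_2Jh$, there is nothing to prove. Otherwise take $\theta=|\bar G(z')-\bar G(z)|-2C_2Jh$, so that $\int\Phi\,d\omega\ge1$. By independence, the probability that $|a_s\cdot u|\le\theta$ for every $s$ is at most
$$\exp\Big(-J^2\int\Phi\,d\omega\Big)\le e^{-J^2}.$$
Take a union bound over pairs in an $h$-net of $\mathcal K$. The Lipschitz bounds extend the inequality to all pairs. ∎

**Step 5: the estimator.** Given $\mu\in\mathcal P$, move its mass to the nearest grid points to obtain $\mu^h$. Choose a base measure $\nu$ that minimizes
$$\max_s|\langle\hat g_s,\mu^h-\nu\rangle|,$$
and output the measured value of $F(\nu)$.

The cell images cover $\mathcal K$, so some base measure has image within $C_1h$ of $\Lambda\mu^h$. By (12), the minimum is at most $CJh$. A second use of (12) gives $\max_s|a_s\cdot\Lambda(\mu^h-\nu)|\le CJh$. Lemma D.2 and the bound $|\bar G-G|\le Ch$ now give
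$$|F(\mu)-F(\nu)|\le CJh$$
for all $\mu$ simultaneously. For $x\notin\mathcal Y$, use the nearest grid point.

Every initial configuration was chosen without looking at the data. There are $O(J^2h^{-D})$ base measures and $O(J^3h^{-d})$ trajectories for each, as required. ∎

## Appendix E. Proof of the Lower Bound in Theorem 3.1

**Step 1: a family of drifts.** Fix disjoint closed cubes $R_0,\dots,R_r\subset\mathbb T^d$. Let $\chi_i:\mathbb T^d\to[0,1]$ be Lipschitz, equal to $1$ on $R_i$ and to $0$ on the other cubes.

For small $h$, choose $2h$-separated sets $Y_i\subset R_i$ of size of order $h^{-d}$, such that the balls of radius $h$ around their points lie in $R_i$. Put $\psi_y=(h-\operatorname{dist}(\cdot,y))_+$ and $n=|Y_0|$.

Consider the parameters
$$\vartheta=(y_1,\dots,y_r,w_2,\dots,w_r),\qquad y_i\in Y_i,\quad w_i\in h\mathbb Z\cap\Big[\frac1{4r},\frac1{2r}\Big].$$
Their number is of order $h^{-D}$, where $D=r(d+1)-1$. Let $S=R_0\cup R_1\cup\{y_2,\dots,y_r\}$. For $\xi\in\mathbb R^{Y_0}$, define
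$$g_1=\psi_{y_1}+\frac1{16}\sum_{y\in Y_0}\xi_y\psi_y-\operatorname{dist}(\cdot,S),\qquad g_i=\chi_i\quad(2\le i\le r),$$
$$G(z)=\Big(\min\{h,\ z_1-h/8,\ h-|z_2-w_2|,\ \dots,\ h-|z_r-w_r|\}\Big)_+.$$
Let $F=G(\langle g,\cdot\rangle)$ and $b_{\vartheta,\xi}(x,\mu)=c_1F(\mu)(1,0,\dots,0)$. For a small constant $c_1$, this drift belongs to $\mathcal B_r$ whenever $|\xi|_\infty\le1$. It has the form (2) with $r$ features.

**Step 2: each measure activates few parameters.** Let $\mathcal A_\vartheta$ be the set of measures satisfying
$$\langle\psi_{y_1}-\operatorname{dist}(\cdot,S),\mu\rangle>h/16,\qquad|\langle\chi_i,\mu\rangle-w_i|<h\quad(i\ge2).$$
If $|\xi|_\infty\le1$, the drift vanishes outside $\mathcal A_\vartheta$.

For $\mu\in\mathcal A_\vartheta$, we have $\mu(B(y_1,h))\ge1/16$ and $\langle\operatorname{dist}(\cdot,S),\mu\rangle\le h$. So at most $1/(16r)$ of the mass is farther than $16rh$ from $S$. For $i\ge2$, the function $\chi_i$ is $O(h)$ within that distance of $S\setminus\{y_i\}$. Hence
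$$\mu\big(B(y_i,16rh)\big)\ge\frac1{4r}-\frac1{16r}-Ch\ge\frac1{8r}.$$
These balls have bounded overlap. A given $\mu$ therefore allows only boundedly many choices of each $y_i$ and each $w_i$. It belongs to at most $C$ of the sets $\mathcal A_\vartheta$.

**Step 3: uniform recovery determines $\xi$.** Put $w_1=\frac34-\sum_{i\ge2}w_i\in[\frac14,\frac34]$. For $y\in Y_0$ and $|\xi|_\infty\le1$,
$$F\Big(\tfrac14\delta_y+\sum_{i=1}^rw_i\delta_{y_i}\Big)=h\Big(w_1-\frac18+\frac{\xi_y}{64}\Big).$$
Given $\vartheta$, an estimate of the drift with error at most $\epsilon$ thus yields an estimate $\hat\xi$ with
$$|\hat\xi-\xi|_\infty\le64\epsilon/(c_1h).\tag{13}$$

**Step 4: too few measurements.** We use the Gaussian averaging argument from information-based complexity [24]. Draw $\vartheta$ uniformly and, independently, $\xi\sim\mathcal N(0,s^2I_n)$, where $s=(4\log n)^{-1/2}$. Then $\mathbb P(|\xi|_\infty>1)\le2/n$. Choose $h=C\epsilon\sqrt{\log(1/\epsilon)}$ with $C$ large enough that the right side of (13) is at most $s/10$.

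Fix any $N$ and any non-adaptive design with $M\le c\,h^{-D-d}$. For each trajectory, form its drift-free version, with the same initial configuration and the same noise. Call the trajectory *active* if this version has $\hat\mu_l\in\mathcal A_\vartheta$ for some $l<L$.

The drift-free versions are independent of $\vartheta$. By Step 2, the expected number of active trajectories is at most $CLMh^D$. If $c$ is small, then with probability at least $0.9$ there are at most $n/(2L)$ of them.

Condition on $\vartheta$, the initial configurations, all noise variables and any randomness of the estimator. These are independent of $\xi$, and they determine which trajectories are active. Form surrogate data by running the active trajectories with drift $b_{\vartheta,\xi}$ and the others with zero drift. If $|\xi|_\infty\le1$, induction on $l$ shows that the surrogate data equal the true data.

Suppose that at most $n/(2L)$ trajectories are active. The surrogate data then depend on $\xi$ only through at most $n/2$ successive linear measurements
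$$\sum_{y\in Y_0}\xi_y\langle\psi_y,\hat\mu_l\rangle,$$
each of whose coefficient vectors is determined by the preceding outcomes. Given these outcomes, $\xi$ is Gaussian with covariance $s^2\Pi$, where $\Pi$ is an orthogonal projection of rank at least $n/2$.

Some coordinate therefore has conditional variance at least $s^2/2$. The conditional probability of estimating it within $s/10$ is at most $0.2/\sqrt\pi<0.12$.

Altogether, the event that $|\xi|_\infty\le1$ and the estimator has error at most $\epsilon$ has probability at most $0.22$. A procedure that succeeds with probability $3/4$ on all of $\mathcal B_r$ would give this event probability at least $\frac34(1-2/n)$. For small $\epsilon$ this is a contradiction. Hence
$$M_*(\epsilon)\ge c\,h^{-D-d}\ge c'\,\epsilon^{-E}\big(\log\tfrac1\epsilon\big)^{-E/2}.\qquad∎$$
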